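# When Metric Learning Reduces Dimension Without a Penalty: Rank Thresholds for Random and Augmented Constraints in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask when the unpenalized metric learning program of Xing et al. returns a matrix of exactly the right rank, and whether augmenting the constraints changes the number of queries this takes. We consider a fixed Gaussian mixture with common covariance, padded with irrelevant Gaussian features to dimension $p$, and a query budget large relative to $p$. The answer depends on a population quantity $\theta$. If $\theta>1$, as always happens for two clusters, the learned rank diverges with $p$. If $\theta<1$ and a nondegeneracy condition holds, the population metric has a fixed rank $r\ge2$. With $m$ random disjoint pairs, the learned rank then equals $r$ with high probability when $m\gg p^{r/(r-1)}$, and exceeds $r$ when $p\ll m\ll p^{r/(r-1)}$. If $n$ random instances are sorted into neighborhoods and all implied pairs are used, $n\gg p$ suffices. For three equally likely, equidistant and sufficiently separated clusters, the budget falls from order $p^2$ to order $p$.

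## 1 Introduction

Expert judgments are the expensive part of many clustering tasks, and a simple judgment to request is whether two instances belong together. Metric learning turns such answers into a Mahalanobis distance. When most features are unrelated to the clusters, one wants this distance to have low rank, since it then also gives a low-dimensional representation of the data.

The convex program of Xing et al. [1] is a standard starting point. Deng, Yuan, Fu and Qu [2] add two devices to it. They query instances against neighborhoods [3] and augment the answers with inferred pairs. They also penalize selected eigenvalues to remove irrelevant features. The devices were introduced for separate purposes, and we ask whether the first can do the work of the second.

Existing theory does not appear to answer this question. Xing et al. noted that squaring the distances in their constraint would force rank one, and Cao, Ying and Li [4] related the program to eigenvalue optimization. The bounds in [2, 5] concern prediction error. Mason, Jain and Nowak [6] learn low-dimensional metrics under explicit norm constraints, and Hu [7] asks when a low-rank metric update is globally optimal. The general rank bound for semidefinite programs [8] gives only $O(\sqrt m)$ for $m$ pairs.

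The closest results concern synchronization, where semidefinite relaxations are exactly low rank under sufficiently small noise [9, 10]. The cavity calculations of [11] describe solutions of higher rank at constant signal-to-noise ratio. In our setting the cluster separation is constant, so some dissimilar pairs nearly coincide in the relevant coordinates. These pairs turn out to determine the rank.

In this paper we answer the question for Gaussian mixtures with common covariance and budgets large relative to $p$. We give an exact criterion for the population program to discard irrelevant features. When it holds strictly and the solution is nondegenerate, we prove matching upper and lower bounds of order $p^{r/(r-1)}$ on the number of random pairs needed for rank $r$. Under the same conditions, we prove that augmented neighborhood constraints need only order $p$ queries. The proofs build on dual certificates [9], leave-one-out arguments [10, 12] and the small-ball method [13].

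Section 2 sets up the program. Section 3 defines the two constraint designs and the criterion. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Notation and Background

An instance has label $a\in\{1,\dots,K\}$ with probability $\pi_a>0$ and then has distribution $N(\mu_a,\Sigma)$ on $\mathbb R^p$, where $\Sigma\succ0$. Write $\|d\|_A^2=d^\top Ad$. Given similar pairs $\mathcal S$ and dissimilar pairs $\mathcal D$, the program of [1] is

$$\min_{A\succeq0}\sum_{(i,j)\in\mathcal S}\|x_i-x_j\|_A^2\quad\text{subject to}\quad\sum_{(i,j)\in\mathcal D}\|x_i-x_j\|_A\ge1. \tag{1}$$

Invertible affine changes of coordinates do not affect the ranks of its solutions. We therefore take $\Sigma=I/2$, with the means supported on the first $s\ge1$ coordinates and their differences spanning those coordinates. The other $p-s\ge1$ coordinates are the *irrelevant features*. The *mixture*, meaning $K$, $\pi$ and the means in $\mathbb R^s$, is fixed while $p$ varies.

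The difference of a similar pair is $N(0,I)$. The difference $d$ of a dissimilar pair is $N(\mu_a-\mu_b,I)$, where $a\ne b$ are drawn with probability proportional to $\pi_a\pi_b$. Let $\hat{\mathbb E}$ denote the average over $\mathcal D$, and let $\hat S$ be the average of $(x_i-x_j)(x_i-x_j)^\top$ over $\mathcal S$. By homogeneity, when $\hat S\succ0$ the solutions of (1) are positive multiples of the maximizers of

$$\Phi(A)=2\hat{\mathbb E}\|d\|_A-\operatorname{tr}(\hat SA),\qquad A\succeq0.$$

From now on a *solution* $\hat A$ is a maximizer of $\Phi$. Put

$$T(A)=\hat{\mathbb E}\frac{dd^\top}{\|d\|_A},\qquad Z(A)=\hat S-T(A).$$

**Property 1 (Optimality).** *A matrix $A\succeq0$ is a solution if and only if $\|d\|_A>0$ on $\mathcal D$, $Z(A)\succeq0$ and $Z(A)A=0$. In that case, for every $A'\succeq0$,*

$$\Phi(A)-\Phi(A')=\operatorname{tr}\{Z(A)A'\}+\hat{\mathbb E}\frac{(\|d\|_{A'}-\|d\|_A)^2}{\|d\|_A}. \tag{2}$$

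In particular, all solutions give the same distances on $\mathcal D$ and the same $Z$, and their ranges lie in $\ker Z$.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$, and $|\cdot|$ is Euclidean length. "With high probability" (whp) means with probability tending to one.

## 3 Methodology

### 3.1 Random and augmented constraints

We compare two ways of spending the budget.

*Design R (random pairs).* There are $m$ dissimilar pairs and a comparable number of similar pairs, all independent. This models order $m$ random queries from a very large pool. Limits are taken with $p/m\to0$.

*Design A (augmented neighborhoods).* Each of $n$ independent instances is compared with one representative of each neighborhood found so far. This takes at most $Kn$ queries. Transitivity then labels every pair among the $n$ instances, and all these pairs are used. Limits are taken with $p/n\to0$.

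Design A is the augmented program of [2] without its eigenvalue penalty and with randomly selected instances. In that program, pairs of queried instances have weight one and pairs involving an unqueried instance have weight zero.

### 3.2 A criterion for discarding irrelevant features

Both designs have the population objective $\Phi_*(A)=2\mathbb E\|d\|_A-\operatorname{tr}A$, which is strictly concave. Let $A_*\neq0$ be its maximizer among positive semidefinite matrices supported on the first $s$ coordinates. Define

$$r=\operatorname{rank}A_*,\qquad \theta=\mathbb E\,\|d\|_{A_*}^{-1}.$$

Neither depends on $p$, and $\theta$ is finite exactly when $r\ge2$. In that case $T_*=\mathbb E(dd^\top/\|d\|_{A_*})$ is block diagonal, with irrelevant block $\theta I$. Optimality of $A_*$ shows that the relevant block is at most $I$ and that $T_*A_*=A_*$.

## 4 Theory

We first show that $\theta$ decides whether dimension reduction occurs.

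**Theorem 1.** *If $\theta\le1$, then $A_*$ is the unique maximizer of $\Phi_*$ over all $A\succeq0$. If $\theta>1$, the maximizer is positive definite on the irrelevant features. In the latter case, for each fixed $k$ and all $p>s+k$, whp every solution in either design has rank greater than $k$.*

For two clusters, $r=1$ and $\theta=\infty$, so no amount of separation removes the irrelevant features. The next two theorems assume:

- **(I)** $\theta<1$, which implies $r\ge2$.
- **(II)** The kernel of $I-T_*$ equals the range of $A_*$.

Condition (II) is strict complementarity. It follows from (I) whenever $r=s$.

**Theorem 2.** *Assume (I) and (II). In Design R with $p/m\to0$, put $\tau=p^r/m^{r-1}$. Then $\|\hat A-A_*\|_1\to0$ in probability, and for a constant $C$ depending only on the mixture,*

$$\mathbb P(\text{every solution has rank } r)\ge1-C\tau-o(1), \tag{3}$$

$$\mathbb P(\text{every solution has rank greater than } r)\ge1-C/\tau-o(1). \tag{4}$$

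The exponent has an informal explanation. In $r$ dimensions the closest of $m$ dissimilar pairs is at distance about $m^{-1/r}$. The condition $Z\succeq0$ forces every learned distance to be at least of order $p/m$. When $m^{-1/r}\ll p/m$, some pair must be pulled apart, and doing so in a new direction is cheaper than disturbing the existing ones.

**Theorem 3.** *Assume (I) and (II). In Design A with $p/n\to0$, $\|\hat A-A_*\|_1\to0$ in probability, and whp every solution has rank $r$.*

Theorem 3 holds along every sequence with $p/n\to0$. Hence, for each $\alpha>0$, there is a $C_\alpha$ such that $n\ge C_\alpha p$ gives rank $r$ with probability at least $1-\alpha$. The linear order is optimal: if $n\le p-r$, a matrix of rank $r+1$ that annihilates all observed differences can be added to any solution of (1).

On the event in Theorem 3, a penalty on the $q\le p-r$ smallest eigenvalues vanishes at every solution. Adding it therefore leaves the solution set unchanged.

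For equidistant clusters the conditions become explicit.

**Corollary 1.** *Let $K\ge3$ clusters be equally likely, with Mahalanobis distance $\sqrt2\,\zeta$ between any two means. There is a threshold $\zeta_K$ satisfying*

$$1<\zeta_K^2<\frac{K-1}{K-2}$$

*such that $\theta>1$ for $\zeta<\zeta_K$, while (I) and (II) hold with $r=K-1$ for $\zeta>\zeta_K$. In the latter case the rank threshold is of order $p^{(K-1)/(K-2)}$ in Design R and of order $p$ in Design A.*

## 5 Discussion

Under (I) and (II), augmentation lowers the exponent of the budget needed for exact dimension reduction. The implied pairs carry no information beyond the labels. They help because each nearly coincident pair receives weight of order $n^{-2}$, which is too little to justify a new direction.

The gap concerns the rank of the program's own output. The excess eigenvalues in (4) tend to zero, so truncation at a suitable level would also recover $r$. The results do not cover the sample problem at $\theta=1$, a growing number of clusters, non-Gaussian features, or the entropy-based selection rule of [2]. That rule favors uncertain instances, which may produce more close dissimilar pairs, so its effect on the rank is a natural next question.

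## Supplementary Materials

Constants $c,C>0$ depend only on the mixture and may change between lines. Write $A_*=B_*B_*^\top$ with $B_*\in\mathbb R^{p\times r}$. Let $\lambda_r$ denote the $r$th largest eigenvalue, and put $c_0=\lambda_r(A_*)/2$. Under (I) and (II), let $\gamma>0$ be the smallest nonzero eigenvalue of $I-T_*$. It does not depend on $p$.

### S1 Preliminaries

*Proof of Property 1.* If a dissimilar distance is zero, adding $\varepsilon I$ gains order $\sqrt\varepsilon$ at cost $O(\varepsilon)$. Otherwise $\Phi$ has gradient $-Z(A)$, and the stated conditions are the first-order conditions for concave maximization over the cone. They give $\Phi(A)=\hat{\mathbb E}\|d\|_A$. Now average $2N'=N+N'^2/N-(N'-N)^2/N$ with $N=\|d\|_A$ and $N'=\|d\|_{A'}$. ∎

**Lemma 1.** *In either design, $\|\hat S-I\|$ and $\|\hat{\mathbb E}dd^\top-\mathbb Edd^\top\|$ tend to zero in probability. For fixed $k,L$ and continuous $\psi:\mathbb R^k\to\mathbb R$ of at most quadratic growth, so does*

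$$\sup_{V\in\mathbb R^{p\times k},\ \|V\|_F\le L}\big|\hat{\mathbb E}\psi(V^\top d)-\mathbb E\psi(V^\top d)\big|.$$

*Proof.* In Design R the covariance errors have expectation $O(\sqrt{p/m})$, by the sub-Gaussian covariance bound [14, Theorem 4.7.1]. For $1$-Lipschitz $\psi$ and independent random signs, the contraction inequality of [15] gives

$$\mathbb E\sup_V\sum_i\epsilon_i\psi(V^\top d_i)\le\sqrt2\,\mathbb E\sup_V\sum_{i,l}\epsilon_{il}(V^\top d_i)_l=O(\sqrt{mp}).$$

Symmetrization then bounds the expected supremum in the lemma by $O(\sqrt{p/m})$.

In Design A, an average over all ordered pairs is an average of averages over $\lfloor n/2\rfloor$ disjoint pairs [16]. Apply the preceding bounds with the indicator of the pair type inserted, and use Jensen's inequality. Then divide by the fraction of pairs of that type, which has a positive limit.

For general $\psi$, given $\varepsilon>0$ and $M\ge1$, choose a Lipschitz $\psi_0$ with $|\psi-\psi_0|\le\varepsilon+C_\psi(|y|^2-M^2)_+$. The function $(|y|^2-M^2)_+$ is a quadratic minus a Lipschitz function, so it obeys the uniform law. Its expectation is $O(M^{-2})$ uniformly in $V$. Let $M\to\infty$ and $\varepsilon\to0$. ∎

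**Lemma 2.** *If $z_1,\dots,z_N$ are independent copies of $x$ or of $d$, then whp as $N\to\infty$, for all nonempty index sets $I$,*

$$\Big\|\sum_{i\in I}z_iz_i^\top\Big\|\le C\{p+|I|\log(eN/|I|)\}. \tag{5}$$

*If $A\succeq0$, $\lambda_r(A)\ge c_0$, $|v|=1$ and $t\le1$, then*

$$\mathbb E\big[\{1+(v^\top d)^2\}\mathbf 1\{\|d\|_A\le t\}\big]\le Ct^r. \tag{6}$$

*Proof.* A standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ [17]. A union bound gives (5), since the means are bounded.

The event in (6) confines the projection of $d$ on the top $r$ eigenvectors of $A$ to a ball of radius $t/\sqrt{c_0}$. Given the labels, this projection has bounded density and is independent of the complementary projection. ∎

**Lemma 3.** *Assume (I) and (II). For every $\eta>0$ there is an $\varepsilon>0$ such that, whp in either design, every $A\succeq0$ with $\Phi(A)\ge\Phi(A_*)-\varepsilon$ satisfies $\|A-A_*\|_1\le\eta$.*

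*Proof.* By Lemma 1, whp, for all $A,A'\succeq0$,

$$\Phi(A)\le C\sqrt{\operatorname{tr}A}-\tfrac12\operatorname{tr}A,\qquad \hat{\mathbb E}\big|\|d\|_A-\|d\|_{A'}\big|\le C\|A-A'\|_1^{1/2}. \tag{7}$$

Thus the matrices in question have bounded trace. Use $2\|d\|_A\le a+\|d\|_A^2/a$ with $a=\max(\|d\|_{A_*},\varepsilon)$. Lemma 1 gives, uniformly over these matrices,

$$\Phi(A)\le\mathbb E\|d\|_{A_*}+\varepsilon-\operatorname{tr}\{(I-T_*)A\}+o_P(1).$$

Also $\Phi(A_*)\to\mathbb E\|d\|_{A_*}$. If $Q$ projects on the range of $A_*$, it follows that $\gamma\operatorname{tr}\{(I-Q)A\}\le3\varepsilon$, and hence $\|A-QAQ\|_1\le C\sqrt\varepsilon$. By (7) and Lemma 1, $\Phi_*(QAQ)\ge\Phi_*(A_*)-C\varepsilon^{1/4}$. Compactness in $r\times r$ matrices and uniqueness of $A_*$ finish the proof. ∎

Lemma 3 proves the consistency statements in Theorems 2 and 3. It also shows that whp every solution has rank at least $r$.

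### S2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* If $\theta\le1$, then $T_*\preceq I$, and the population form of (2) shows that $A_*$ is optimal.

If $\theta>1$, the derivative of $\Phi_*$ at $A_*$ in the direction $e_pe_p^\top$ is $\theta-1>0$, by monotone convergence. So $A_*$ is not optimal. The unique maximizer is invariant under orthogonal maps of the irrelevant coordinates, and therefore has the form $A_1\oplus\beta I$. Since $\beta=0$ would make it equal to $A_*$, we have $\beta>0$.

Now put $p_0=s+k+1$. By rotating the irrelevant coordinates, the maximum of $\Phi_*$ over rank at most $k$ is the same for all $p\ge p_0$. It is strictly below the unrestricted maximum in dimension $p_0$, whose maximizer has rank at least $k+1$. Solutions have bounded trace by (7), whose proof does not use (I) or (II). Lemma 1 therefore transfers this strict gap to $\Phi$. ∎

*Proof of Corollary 1.* Permutations of the clusters act irreducibly on the span of the mean differences. So $A_*$ is a multiple of the identity there, and $r=s=K-1$. Let $\chi$ be the length of an $r$-dimensional Gaussian vector with identity covariance and mean of length $\zeta$. Optimizing the multiple gives

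$$\theta=r\,\mathbb E\chi^{-1}/\mathbb E\chi,$$

which is continuous and strictly decreasing in $\zeta$.

The variable $\chi$ is a mixture of central chi variables with $r+2Y$ degrees of freedom, where $Y\sim\text{Poisson}(\zeta^2/2)$. Let $g_k$ be the mean reciprocal of a central chi variable with $k$ degrees of freedom. That variable has mean $(k-1)g_k$, and $g_{k+2}/g_k=(k-1)/k$. Therefore

$$\mathbb E\chi-r\,\mathbb E\chi^{-1}=\mathbb E\{(2Y-1)g_{r+2Y}\}=\zeta^2\,\mathbb Eg_{r+2Y+2}-\mathbb Eg_{r+2Y}.$$

This is negative at $\zeta^2=1$ and positive at $\zeta^2=r/(r-1)$. ∎

### S3 Proof of Theorem 2

Write $N_k=\|d_k\|_{\hat A}$ and $Z=Z(\hat A)$.

**Step 1: few pairs are close.** Let $A^{(k)}$ maximize $\Phi(A)-2\|d_k\|_A/m$, chosen as a function of the other data. Adding the optimality inequalities for $\hat A$ and $A^{(k)}$ gives $N_k\ge\|d_k\|_{A^{(k)}}$.

Moreover, $\Phi(A^{(k)})\ge\Phi(A_*)-2\|d_k\|_{A_*}/m$. Lemma 3 therefore gives $\lambda_r(A^{(k)})\ge c_0$ for all $k$ simultaneously, whp. Let $F(t)$ be the fraction of indices with $\lambda_r(A^{(k)})\ge c_0$ and $\|d_k\|_{A^{(k)}}\le t$. Whp it bounds the fraction with $N_k\le t$, for all $t$. By independence and (6),

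$$\mathbb EF(t)\le Ct^r\qquad(t\le1). \tag{8}$$

**Step 2: proof of (3).** Fix a small $\delta>0$ and write $T(\hat A)=T_1+T_2$, where

$$T_1=\hat{\mathbb E}\frac{dd^\top}{\max(N,\delta)},\qquad T_2=\int_0^\delta\hat{\mathbb E}\big[\mathbf 1\{N\le t\}dd^\top\big]\frac{dt}{t^2}.$$

For a unit vector $v$ and any $M$, replacing $N$ by $\|d\|_{A_*}$ changes $v^\top T_1v$ by at most

$$M^2\delta^{-2}\,\hat{\mathbb E}\big|N-\|d\|_{A_*}\big|+\delta^{-1}\,\hat{\mathbb E}\{(v^\top d)^2-M^2\}_+.$$

Consistency, (6), (7) and Lemma 1, followed by $M\to\infty$, give

$$\|T_1-T_*\|\le C\delta+o_P(1). \tag{9}$$

Put $\varphi(x)=x\log(e/x)$, which is increasing and concave on $[0,1]$. By (5), whp,

$$\|T_2\|\le\frac{Cp}{m\min_kN_k}+C\int_0^\delta\varphi(F(t))\frac{dt}{t^2}.$$

By Jensen's inequality, (8) and $r\ge2$, the integral has expectation $O(\delta\log(1/\delta))$. By (8), the first term exceeds $\gamma/8$ with probability at most $C\tau+o(1)$.

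Letting $\delta\to0$, we obtain $\|Z-(I-T_*)\|<\gamma/2$ with probability at least $1-C\tau-o(1)$. On that event $\dim\ker Z\le r$, which proves (3).

**Step 3: regularity.** For (4) we may assume $\tau\ge1$, so $p\ge\sqrt m$. Put

$$h=\frac{p}{m(1-\theta)},\qquad C_0=\operatorname{tr}A_*+1.$$

For each fixed $\varepsilon\in(0,1/4)$, the following hold whp for all solutions.

- **(a)** $\lambda_r(\hat A)\ge c_0$, $\operatorname{tr}\hat A\le C_0$ and $\|\hat S\|\le2$.
- **(b)** $N_k\ge(1-\varepsilon)h$ for every $k$.
- **(c)** $\|Z-(1-\theta)I\|_F^2\le\varepsilon^2p/16$.
- **(d)** If $\hat A$ has rank $r$, then for every index $l$ and every $A'\succeq0$ of rank at most $r$ and trace at most $C_0$,
$$\frac1m\sum_{k\ne l}\frac{(\|d_k\|_{A'}-N_k)^2}{N_k}\ge c\|A'-\hat A\|_F^2.$$

Part (a) follows from Lemmas 1 and 3.

For (b), since $p\gg\log m$, we have $|d_k|^2=(1+o_P(1))p$ uniformly in $k$, and the relevant coordinates contribute $o_P(p)$. From $Z\succeq0$ and (9),

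$$\Big(\frac1{N_k}-\frac1\delta\Big)\frac{|d_k|^4}{m}\le d_k^\top(\hat S-T_1)d_k\le\{1-\theta+C\delta+o_P(1)\}\,p.$$

This gives (b), because $\delta$ is arbitrary and $p/m\to0$.

For (c), note that $0\preceq T_2\preceq\hat S$. Hence, whp,

$$\|T_2\|_F^2\le2\operatorname{tr}T_2\le4p\int_0^\delta F(t)t^{-2}dt,$$

and the integral has expectation at most $C\delta$. Combine this with (9) and $\|T_*-\theta I\|_F\le C$, and let $\delta\to0$.

For (d), let $H$ be symmetric with $\|H\|_F=1$ and at most $r$ eigenvalues of each sign. Given the labels, $d^\top Hd$ has the law of $\sum_{l\le2r}\lambda_l(\nu_l+\xi_l)^2$, where $\xi$ is standard Gaussian, $\sum\lambda_l^2=1$ and $|\nu|\le C$. By compactness, $\mathbb E\min(1,|d^\top Hd|)\ge3c_1$ for a constant $c_1>0$. By Lemma 1, simultaneously for all such $H$, at least $c_1m$ indices satisfy $|d_k^\top Hd_k|\ge c_1$.

By Markov's inequality, all but $c_1m/2$ indices have both $N_k\le C$ and $\|d_k\|_{A'}\le C$. Take $H$ proportional to $A'-\hat A$ and factor the difference of the squared distances. This gives (d).

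**Step 4: disjoint events.** Draw $m+1$ independent dissimilar differences and one matrix $\hat S$. Let problem $i$ omit $d_i$, and denote its objective by $\Phi_i$. Each such problem has the law of Design R.

Call problem $i$ *good* if it satisfies (a)–(d) and has a solution of rank $r$. In that case choose one, $A_i=B_iB_i^\top$ with $B_i\in\mathbb R^{p\times r}$, using only the data of that problem. Let $Z_i$ be its certificate. Let $E_i$ be the event that problem $i$ is good and

$$|B_i^\top d_i|\le\varepsilon h,\qquad|d_i|^2\le(1+\varepsilon)p,\qquad|Z_id_i-(1-\theta)d_i|\le\varepsilon\sqrt p. \tag{10}$$

We claim that these events are disjoint if $\varepsilon$ is a small enough constant.

Suppose $E_i$ and $E_j$ both occur, with $i\neq j$. By [18, Lemma 5.4], $B_i$ can be multiplied on the right by an orthogonal matrix so that $\Delta=B_i-B_j$ satisfies

$$2(\sqrt2-1)\lambda_r(A_j)\|\Delta\|_F^2\le\|A_i-A_j\|_F^2.$$

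Put $a=|B_j^\top d_i|$, $a'=|B_i^\top d_i|$, $b=|B_i^\top d_j|$ and $b'=|B_j^\top d_j|$. By (b) and (10), $a,b\ge(1-\varepsilon)h$ and $a',b'\le\varepsilon h$. In particular $\Delta\ne0$. The two problems differ in one pair, so

$$\Phi_j(A_j)-\Phi_j(A_i)+\Phi_i(A_i)-\Phi_i(A_j)=\frac2m(a-a'+b-b').$$

Expand both differences on the left by (2), and apply (d) to the common pairs. Since $Z_iB_i=Z_jB_j=0$ and $2(a-a')-(a-a')^2/a\le a$, with the same bound for $b$, we obtain

$$\operatorname{tr}(\Delta^\top Z_j\Delta)+\operatorname{tr}(\Delta^\top Z_i\Delta)+c\|\Delta\|_F^2\le\frac{a+b}{m}. \tag{11}$$

Let $y=\Delta^\top d_j$ and $\Gamma=d_jy^\top/p$. Then $|y|^2\le2p\|\Delta\|_F^2$. Positivity of $Z_j$ and (10) give

$$\operatorname{tr}(\Delta^\top Z_j\Delta)\ge2\operatorname{tr}(\Delta^\top Z_j\Gamma)-\operatorname{tr}(\Gamma^\top Z_j\Gamma)\ge\frac{(1-\theta)|y|^2}{p}-C\varepsilon\|\Delta\|_F^2.$$

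On the other hand, $|y|\ge b-b'\ge(1-2\varepsilon)b$, and $b\ge(1-\varepsilon)h$ implies

$$\frac bm\le\frac{(1-\theta)b^2}{(1-\varepsilon)p}\le\frac{(1-\theta)|y|^2}{p}+C\varepsilon\|\Delta\|_F^2.$$

Thus $\operatorname{tr}(\Delta^\top Z_j\Delta)\ge b/m-C\varepsilon\|\Delta\|_F^2$, and likewise for $Z_i$ and $a$. Substitution in (11) gives $c\le C\varepsilon$, where neither constant depends on $\varepsilon$. This is false for small $\varepsilon$, which proves the claim. Fix such an $\varepsilon$.

**Step 5: proof of (4).** Condition on a good problem $i$ and on the labels of $d_i$. The projections of $d_i$ on the range of $B_i$ and on its complement are independent Gaussians.

The first condition in (10) involves only the first projection. By (a), it has probability at least $c(\varepsilon h)^r$, and for large $m$ it makes that projection shorter than one. Given this, the other two conditions hold with probability at least $1/2$ for large $p$. This follows from the law of large numbers, $\|Z_i\|\le2$, and Markov's inequality with (c). Disjointness now gives

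$$1\ge\sum_i\mathbb P(E_i)\ge c\,mh^r\,\mathbb P(\text{a given problem is good}).$$

Since $mh^r\ge\tau$, a solution of rank $r$ exists with probability at most $C/\tau+o(1)$. Smaller ranks are excluded by Lemma 3. ∎

### S4 Proof of Theorem 3

Here the pairs share instances, so Step 1 of S3 is unavailable. We instead extend the stationarity equation to a globally Lipschitz one, solve it, and show that its solution satisfies the original equation.

Let $U\in\mathbb R^{n\times s}$ hold the relevant features. Put $\sigma(y)=y/|y|$ and $\sigma(0)=0$. For $y\ne0$,

$$|\sigma(y)-\sigma(y')|\le2|y-y'|/|y|. \tag{12}$$

For $B\in\mathbb R^{p\times r}$, write $N=|B^\top d|$ and

$$G(U,B)=\hat SB-\hat{\mathbb E}\,d\,\sigma(B^\top d)^\top.$$

When all distances are positive, $G(U,B)=Z(BB^\top)B$.

**Step 1: linearization.** Put $y_*=B_*^\top d$. Define a self-adjoint operator $J$ on $\mathbb R^{p\times r}$ by

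$$\langle\Gamma,J\Delta\rangle=\mathbb E\,(\Gamma^\top d)^\top D\sigma(y_*)(\Delta^\top d).$$

Since $D\sigma(y)=(I-\sigma\sigma^\top)/|y|$,

$$\langle\Delta,(I-J)\Delta\rangle=\operatorname{tr}\{\Delta^\top(I-T_*)\Delta\}+\mathbb E\frac{\{\sigma(y_*)^\top\Delta^\top d\}^2}{|y_*|}.$$

By (II), the kernel of $I-J$ is $\{B_*\Omega:\Omega^\top=-\Omega\}$. Its orthogonal complement is $\mathcal H=\{\Delta:B_*^\top\Delta\text{ is symmetric}\}$.

The operator $I-J$ splits between the first $s$ rows and the others. The first block does not depend on $p$, and the second is at least $1-\theta$. So its pseudoinverse has norm at most $C$. Define

$$R(U,\Delta)=G(U,B_*+\Delta)-(I-J)\Delta,\qquad\Psi=-(I-J)^+R.$$

**Step 2: regular samples.** Fix a small $\rho>0$. Let $\kappa$ be a smooth function with values in $[0,1]$, equal to zero on $[0,1/2]$ and to one on $[1,\infty)$. Put $\sigma_\rho(y)=\kappa(|y|/\rho)\sigma(y)$.

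Call the sample *regular* if:

- (5) holds for the instances, and $|\mathcal S|,|\mathcal D|\ge cn^2$;
- $\|\hat S-I\|\le\rho$ and $\|G(U,B_*)\|_F\le\rho^2$;
- for every $B$ with $\|B-B_*\|_F\le\rho$, each of the following has operator norm at most $C\rho^{1/3}$:

$$D_B\big[\hat{\mathbb E}\,d\,\sigma_\rho(B^\top d)^\top\big]-J,\qquad\hat{\mathbb E}\frac{\kappa(N/\rho)dd^\top}{N}-T_*,\qquad\hat{\mathbb E}\frac{\mathbf 1\{N<\rho\}dd^\top}{\rho}. \tag{13}$$

The sample is regular whp. For $G(U,B_*)$, note that $\mathbb E\,d\,\sigma(y_*)^\top=T_*B_*=B_*$ and that the underlying U-statistic has mean squared error $O(p/n)$.

For (13), Lemma 1 reduces the bounds to their population versions, after the indicator is majorized by $1-\kappa(N/2\rho)$. The third then follows from (6). For the first two, put $y=B^\top d$ and $t=\rho^{1/3}$. The weights being compared are bounded by $C/|y|$ and $C/|y_*|$. By (6), the event $\min(|y|,|y_*|)<t$ therefore contributes at most $Ct$. Off this event the weights differ by at most $C|y-y_*|/t^2$, which contributes $C\rho/t^2=Ct$.

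On regular samples the data matrix has norm at most $C\sqrt n$. Also, for symmetric weights $\omega_{ij}\ge0$ with row sums at most $\lambda n$, and any vectors $a_i$,

$$\hat{\mathbb E}\,\omega_{ij}|a_i-a_j|^2\le\frac{C\lambda}{n}\sum_i|a_i|^2. \tag{14}$$

**Step 3: Lipschitz bounds.** Condition on the labels and the irrelevant features, and fix a large $M$. Constants $C$ below depend on neither $M$ nor $\rho$.

Let $\mathcal G$ consist of the pairs $(U,\Delta)$ such that the sample is regular, $\Delta\in\mathcal H$, $\|\Delta\|_F\le\rho$, and $B=B_*+\Delta$ satisfies

$$\max_i\frac1n\sum_{j:(i,j)\in\mathcal D}\frac1{N_{ij}}\le3M,\qquad\Big\|\hat{\mathbb E}\frac{\mathbf 1\{N\le2\rho\}dd^\top}{N}\Big\|\le\rho^{1/3}. \tag{15}$$

The function $f=\sigma-\sigma_\rho$ has length at most one and vanishes for $|y|\ge\rho$. Using (12) when $|y|\le2\rho$, we get

$$|f(y)-f(y')|\le C|y-y'|\Big(\frac{\mathbf 1\{|y|\le2\rho\}}{|y|}+\frac{\mathbf 1\{|y'|<\rho\}}{\rho}\Big).$$

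Cauchy–Schwarz, (13) and (15) therefore give, for $(U,\Delta)\in\mathcal G$ and any $\Delta'$ with $\|\Delta'\|_F\le\rho$,

$$\|R(U,\Delta)-R(U,\Delta')\|_F\le C\rho^{1/3}\|\Delta-\Delta'\|_F.$$

Taking $\Delta'=0$ shows that $\|R\|_F\le C\rho^{4/3}$ on $\mathcal G$.

Suppose also that $(U',\Delta')\in\mathcal G$. With primes denoting the second sample and $B'=B_*+\Delta'$,

$$G(U,B')-G(U',B')=(\hat S-\hat S')B'-\hat{\mathbb E}(d-d')\sigma(B'^\top d)^\top-\hat{\mathbb E}\,d'\{\sigma(B'^\top d)-\sigma(B'^\top d')\}^\top.$$

The first two terms have norm at most $C\|U-U'\|_F/\sqrt n$. For the third, apply (12) at $B'^\top d'$, then Cauchy–Schwarz and (14) with weights $1/|B'^\top d'|$. This gives the bound $CM\|U-U'\|_F/\sqrt n$.

For small $\rho$, it follows that $\|\Psi\|_F\le\rho$ on $\mathcal G$, and that $\Psi$ is $\tfrac12$-Lipschitz there for the Euclidean metric

$$\big(\|\Delta-\Delta'\|_F^2+CM^2\|U-U'\|_F^2/n\big)^{1/2}.$$

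**Step 4: extension.** Kirszbraun's theorem [19] extends a Lipschitz map from a subset of one Euclidean space into another, with the same constant. Extend $\Psi$ in this way to $\mathbb R^{n\times s}\times\mathcal H$, and project its values on the ball of radius $\rho$ in $\mathcal H$. If $\mathcal G$ is empty, use the zero map.

For each $U$, the extension is a contraction in $\Delta$. Let $\tilde\Delta(U)$ be its fixed point and put $\tilde B=B_*+\tilde\Delta$. Then

$$\|\tilde B(U)-\tilde B(U')\|_F\le CM\|U-U'\|_F/\sqrt n. \tag{16}$$

**Step 5: the embedded instances do not clump.** Put $y_j=\tilde B^\top x_j$ and $N_{ij}=|y_i-y_j|$. For distinct $j_1,\dots,j_k$ and large $n$, we claim that

$$\mathbb P\big(\text{regular, and }|y_{j_l}-z|\le t\text{ for all }l\big)\le(Ct^r)^k. \tag{17}$$

Here either $z$ is fixed and $k=O(\log n)$, or $z=y_i$ for another index $i$ and $k\le3$.

To prove this, condition on everything except the components of $x_{j_1},\dots,x_{j_k}$ in the range of $A_*$. These form a vector in $\mathbb R^{rk}$ with density at most $C^k$. Compare two of its values at distance $u$, both giving regular samples.

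With $\tilde B$ held fixed, the vector $(y_{j_l}-z)_l$ moves by at least $\sqrt{c_0}\,u$, provided $\rho$ is small. By (5) and (16), the change in $\tilde B$ contributes at most $O(M\sqrt{(p+\log^2n)/n})\,u=o(u)$. So on regular samples the map to $(y_{j_l}-z)_l$ has a $C$-Lipschitz inverse. Comparing volumes proves (17).

Since $r\ge2$, the following hold on regular samples, outside an event of probability $C/M+o(1)$.

1. Every ball of radius $t\in[n^{-3/4},1]$ contains at most $C(nt^2+\log n)$ of the $y_j$.
2. No $y_i$ has three other points within distance $n^{-3/4}$.
3. Every $N_{ij}$ is at least $1/(Mn)$, and at most $M/\rho^2$ pairs have $N_{ij}<1/(\rho n)$.

For item 1, count $k$-subsets in (17). A fixed ball contains $\max(k,Cnt^2)$ or more points with probability at most $e^{-k}$. All the $y_j$ have length at most $C\sqrt n$, so polynomially many balls with grid centers and dyadic radii suffice. Take $k$ to be a large multiple of $\log n$. Item 2 fails with probability at most $n^4(Cn^{-3/2})^3\to0$. Item 3 follows from (17) with $k=1$ and Markov's inequality.

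Summing item 1 over dyadic shells gives, for each $i$ and $t\le1$,

$$\frac1n\sum_{j:\ n^{-3/4}<N_{ij}\le t}\frac1{N_{ij}}\le Ct+o(1).$$

With items 2 and 3, the first quantity in (15) is at most $C+2M\le3M$.

For the second quantity, the weights $1/N_{ij}$ of pairs with $1/(\rho n)\le N_{ij}\le2\rho$ have row sums at most $(C\rho+o(1))n$. By (14), these pairs contribute at most $C\rho+o(1)$. By item 3 and (5), the closer pairs contribute at most

$$\frac{M}{\rho^2}\cdot Mn\cdot\frac{C(p+\log n)}{n^2}=o(1).$$

Thus, for small $\rho$, we have $(U,\tilde\Delta)\in\mathcal G$ with probability at least $1-C/M-o(1)$.

**Step 6: the certificate.** On this event the extension agrees with $\Psi$ at the fixed point. Hence $G(U,\tilde B)$ is orthogonal to $\mathcal H$, so it equals $B_*\Omega$ with $\Omega$ antisymmetric.

The matrix $\tilde B^\top G(U,\tilde B)$ is symmetric by the definition of $G$. With $W=\tilde B^\top B_*$, which is symmetric and positive definite, this says $W\Omega+\Omega W=0$. Therefore $\Omega=0$, and $Z=Z(\tilde B\tilde B^\top)$ satisfies $Z\tilde B=0$.

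By (13) and (15), $\|Z-(I-T_*)\|\le C\rho^{1/3}<\gamma/2$. So $Z$ has at most $r$ eigenvalues below $\gamma/2$. The columns of $\tilde B$ already supply $r$ zero eigenvalues. Hence $Z\succeq0$ and $\dim\ker Z=r$.

By Property 1, $\tilde B\tilde B^\top$ is a solution and every solution has rank at most $r$. Lemma 3 gives rank at least $r$. Letting $M\to\infty$ completes the proof. ∎
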